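\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\bf Proof}:}{ QED. \medskip}

\begin{document}

\title{Peer Truth Serum: A Short Proof of Its Characterization for Self-Predicting Agents with a Common Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\paragraph{Abstract:}

The Peer Truth Serum rewards an agent for matching a peer, in inverse proportion to the public frequency of her answer. Faltings, Jurca and Radanovic characterized it for agents who share a prior on a finite answer space and update it in arbitrary self-predicting ways. It is the only arbitrage-free payment rule that is truthful when the prior is close enough to the public distribution and that, for informed priors, has an equilibrium in which this distribution converges to the true one. We give a short, self-contained proof of their theorem. Uniqueness follows by subtracting two instances of one linear identity. Convergence follows from a one-step inequality, which also bounds the expected error after $t$ rounds by $O(1/\sqrt{t})$.

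\section{Introduction}

``In these democratic days, any investigation into the trustworthiness and peculiarities of popular judgments is of interest,'' wrote Galton at the start of his report on a weight-judging competition~\cite{galton}. His competitors could be checked against a scale. No such check exists for the people who now rate products or answer opinion polls online. A {\em center} that pays these {\em agents} for their answers can only compare the answers with each other.

The Peer Truth Serum (PTS) is a particularly simple way of doing so. The center publishes the distribution $R$ of the answers received so far, and an agent who reports $x$ earns a bonus proportional to $1/R[x]$ if a peer also reports $x$. Faltings, Jurca and Radanovic~\cite[Theorem 2]{fjr} justify this rule for agents who have a common prior and whose observation raises the probability of the observed value by the largest factor. If the prior is close enough to $R$, honesty is a strict equilibrium. If the prior departs from $R$ only in the direction of the truth, some strict equilibrium drives $R$ to the true distribution. No other arbitrage-free rule offers these guarantees for all such agents.

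We show that this theorem rests on two elementary facts. An agent with prior $R$ who learns only that her peer's observation lies in a set $S$ must be indifferent between all answers in $S$, and sets of size two and three already determine the payments. Furthermore, as long as nobody falsely reports an answer that is in excess, the square of the excess grows in expectation by at most a constant per round.

\section{Related Work}

Scoring reports against each other goes back to peer prediction~\cite{miller} and the Bayesian truth serum~\cite{prelec}. The idea of tolerating lies that move a public poll towards the truth, known as helpful reporting, is due to Jurca and Faltings~\cite{jf08,jf11}.

The proof in~\cite{fjr} uses four propositions and two lemmas. For uniqueness, it first derives arbitrage-freeness from a sequence of Dirichlet belief models. It then combines this property with a perturbation of the posterior on three values, to show that a mismatch pays the same whatever the agent reported. For convergence, it dominates the reports by an auxiliary process and applies Chebyshev's inequality, with cases that depend on the last round in which a value was under-reported.

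Frongillo and Witkowski~\cite{fw16,fw17} obtain the uniqueness of the payment rule by another route. They prove that minimal peer prediction mechanisms are equivalent to power diagrams, and then apply results from computational geometry. This approach builds on Lambert and Shoham~\cite{ls09} and Frongillo and Kash~\cite{fk14}, and it covers other mechanisms as well. It is the closest work to our uniqueness argument. We take from this literature the standard observation that an agent is indifferent on the common boundary of two answer regions. We need no geometric theorem, because for self-predicting updates a few explicit boundary points suffice.

Our convergence argument applies the squared-distance method of Blackwell's approachability theorem~\cite{blackwell}, familiar from regret matching~\cite{hm00}, to a single coordinate of the histogram. The fact that feeds it, that helpful agents with informed priors do not falsely report an over-represented value, comes from~\cite{fjr}. Radanovic and Faltings~\cite{rf18} obtain accurate aggregates with a different mechanism, in which a bandit algorithm selects the distribution used for payments.

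\section{Contributions}

The theorem we prove is that of~\cite{fjr}. Our contribution consists of two simpler arguments.

The first derives the payment rule from the single identity~\eqref{eq:indifference}. It replaces both the Dirichlet argument and the three-value perturbation of~\cite{fjr}, and it does without the power diagrams of~\cite{fw16,fw17}. It treats all answer spaces with at least two values at once, and assumes only truthfulness for all self-predicting updates when the prior equals $R$.

The second derives the convergence of all helpful strategies under informed priors from the single inequality~\eqref{eq:step}. It needs no auxiliary process and no random time, and it gives an explicit error bound.

The remaining step, checking that PTS has the required equilibria, is a condensed form of the calculation in~\cite{fjr}. We include it so that no result is used without proof.

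\section{Setting}

We work in the model of~\cite{fjr}. The answer space $X$ has $N \geq 2$ elements, and $\Delta(X)$ is the set of distributions on $X$ whose entries are all positive. We write $\one_S$ for the indicator function of $S \subseteq X$.

\subsection{Peer consistency mechanisms}

In each round $t = 1, 2, \ldots$, a fresh group of $M \geq 2$ agents make observations. These are drawn from an unknown distribution $Q \in \Delta(X)$, independently of each other and of the past. Each agent then reports one element of $X$.

The center starts with a fixed histogram $H^0$ with positive entries and total $n_0$, and adds every report to it. After $t$ rounds the histogram $H^t$ has total $n_t = n_0 + Mt$. The {\em public distribution} $R^t = H^t/n_t$ is announced and used in round $t+1$. We write $R$ when the round is clear.

A mechanism is given by a {\em payment function} $\tau : X \times X \times \Delta(X) \rightarrow \mathbb{R}$. An agent who reports $r$ receives $\tau(r, rr, R)$, where $rr$ is the report of a peer from the same round.

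\subsection{Agent Beliefs}

The agents of a round have a commonly known prior $Pr \in \Delta(X)$, which may change from round to round.

\begin{definition}
Let $0 \leq \rho < 1$. The distribution $R$ is {\em $\rho$-close} to $Pr$ if
\[
(1-\rho) Pr[x] \leq R[x] \leq (1+\rho) Pr[x] \quad \forall x \in X.
\]
The prior is {\em informed} if $(R[x] - Q[x])(R[x] - Pr[x]) \geq 0$ for all $x \in X$. It is {\em $\rho$-informed} if it is informed or $R$ is $\rho$-close to it.
\end{definition}

Each agent has a private {\em update}, which assigns to each observation $o$ a posterior $Pr[\cdot|o] \in \Delta(X)$ about her peer's observation. Different agents may use different updates.

\begin{definition}
An update is {\em $\rho$-admissible} if
\begin{equation}
(1-\rho) \frac{Pr[o|o]}{Pr[o]} > (1+\rho) \frac{Pr[y|o]}{Pr[y]} \quad \forall o \in X, \; y \neq o.
\label{eq:admissible}
\end{equation}
It is {\em self-predicting} if it is $0$-admissible.
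\end{definition}

Condition~\eqref{eq:admissible} restates the threshold $\rho < \delta/(2+\delta)$ of~\cite[Proposition 7]{fjr}, where
\[
\delta = \min_{o,\; y \neq o} \frac{Pr[o|o]/Pr[o]}{Pr[y|o]/Pr[y]} - 1
\]
is the {\em gap} of the update. Every self-predicting update is thus $\rho$-admissible for some $\rho > 0$. Note also that the condition constrains each observation separately. Any posterior that is self-predicting for one observation is therefore part of a self-predicting update: for every other observation $o$, take $(Pr + \one_{\{o\}})/2$.

\subsection{Solution concepts}

A {\em reporting strategy} selects a report $s(o, Pr, R) \in X$. Following~\cite{fjr}, we use the ex-post subjective equilibrium of Witkowski and Parkes~\cite{wp12}. A profile of strategies is a {\em strict equilibrium} for a class of updates if, whichever updates from the class the agents have, each agent's prescribed report after each observation is the unique maximizer of her expected payment under her own posterior.

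\section{Properties of incentive mechanisms}

The theorem involves three properties.

\begin{definition}
A mechanism is {\em arbitrage-free} if, for every $R$, the sum $\sum_{z \in X} R[z] \tau(r, z, R)$ does not depend on $r$.
\end{definition}

\begin{definition}
A mechanism is {\em truthful}, for given $Pr$ and $R$ and a class of updates, if it is a strict equilibrium for all agents to report their observations.
\end{definition}

\begin{definition}
A mechanism is {\em asymptotically accurate}, under given assumptions on beliefs, if some strategy profile that does not depend on $Q$ is a strict equilibrium in every round and makes $\lVert R^t - Q \rVert_1$ tend to $0$ in probability, for all $Q$ and all beliefs that satisfy the assumptions.
\end{definition}

\section{Helpful reporting strategies}

Accuracy does not require every report to be honest. It is enough that lies favor answers which the agent considers too rare in $R$.

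\begin{definition}
A strategy is {\em $\rho$-helpful} if
\begin{enumerate}
\item it reports the observation whenever $R$ is $\rho$-close to $Pr$, and
\item it reports a value $x$ other than the observation only if $R[x] < Pr[x]$.
\end{enumerate}
\end{definition}

With informed priors, a value that occurs too often in the histogram can then gain further reports only from agents who really observe it. Its excess has no upward drift, and so is at most of order $\sqrt{t}$, while the histogram grows linearly. Deficits need no separate treatment, since they add up to the same amount as the excesses.

\begin{proposition}
\label{prop:convergence}
Suppose that in every round the prior is $\rho$-informed and all agents use $\rho$-helpful strategies, not necessarily the same ones. Then
\begin{equation}
\E \lVert R^t - Q \rVert_1 \leq \frac{2N \sqrt{n_0^2 + M^2 t}}{n_0 + Mt}.
\label{eq:rate}
\end{equation}
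In particular, $R^t$ converges to $Q$ in probability.
\end{proposition}

{\bf Proof}: see Section~\ref{sec:proof-convergence}.

\section{Peer Truth Serum}

We begin with what truthfulness demands of the payments. Suppose that $Pr = R$, and condition the prior on a set $S$. This raises the probabilities of all values in $S$ by the same factor, so the resulting belief is a limit of self-predicting posteriors for {\em each} observation in $S$. A truthful mechanism must therefore pay the same in expectation for all answers in $S$. This leaves only one form of payment.

\begin{proposition}
\label{prop:necessary}
Fix $R \in \Delta(X)$, and suppose that $\tau$ is truthful for all self-predicting updates when $Pr = R$. Then there are a constant $C > 0$ and a function $f : X \rightarrow \mathbb{R}$ such that
\begin{equation}
\tau(r, rr, R) = f(rr) + \begin{cases} C/R[r] & \mbox{if } r = rr \\ 0 & \mbox{otherwise.} \end{cases}
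\label{eq:pts}
\end{equation}
\end{proposition}

{\bf Proof}: see Section~\ref{sec:proof-necessary}.

\begin{definition}
A {\em Peer Truth Serum} is a mechanism whose payment function has the form~\eqref{eq:pts} for every $R$. Both $C > 0$ and $f$ may depend on $R$.
\end{definition}

Payments of this form also provide the equilibria that we need.

\begin{proposition}
\label{prop:sufficient}
Every Peer Truth Serum is arbitrage-free. For a common prior and $\rho$-admissible updates, the following $\rho$-helpful profile is a strict equilibrium:
\begin{itemize}
\item if $R$ is $\rho$-close to $Pr$, all agents report their observations;
\item otherwise, all agents report the first value $x$, in a fixed order of $X$, with $R[x] < Pr[x]$.
\end{itemize}
\end{proposition}

\begin{proof}
If the peer's report has distribution $p$, then reporting $r$ earns in expectation
\begin{equation}
\sum_{z \in X} p[z] f(z) + C \frac{p[r]}{R[r]}.
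\label{eq:payoff}
\end{equation}
For $p = R$ this does not depend on $r$, so the mechanism is arbitrage-free. In general, the best reports are those that maximize $p[r]/R[r]$.

In the first case of the profile, an agent who observes $o$ has $p = Pr[\cdot|o]$. For $y \neq o$, closeness and~\eqref{eq:admissible} give
\[
\frac{Pr[o|o]}{R[o]} \geq \frac{Pr[o|o]}{(1+\rho) Pr[o]} > \frac{Pr[y|o]}{(1-\rho) Pr[y]} \geq \frac{Pr[y|o]}{R[y]},
\]
so $o$ is her unique best report. In the second case $R \neq Pr$, so the value $x$ exists. Then $p = \one_{\{x\}}$, and $x$ is the unique best report. The profile is $\rho$-helpful by construction.
\end{proof}

Together, the three propositions give Theorem 2 of~\cite{fjr}.

\begin{theorem}
\label{thm:pts}
Let $0 \leq \rho < 1$, and let the agents of each round have a common prior and arbitrary, possibly different, $\rho$-admissible updates. For $\rho = 0$ these are all the self-predicting updates. Every Peer Truth Serum is arbitrage-free and is
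\begin{itemize}
\item[a)] truthful whenever $R$ is $\rho$-close to the prior, and
\item[b)] asymptotically accurate, with the error bound~\eqref{eq:rate}, when the prior is informed, or just $\rho$-informed, in every round.
\end{itemize}
Conversely, every mechanism that is truthful for all self-predicting updates whenever the prior equals $R$ is a Peer Truth Serum. Hence the Peer Truth Serum is, up to the choice of $C$ and $f$, the unique arbitrage-free mechanism that satisfies a) and b) for all self-predicting updates.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:sufficient} gives arbitrage-freeness and a). Its equilibrium is $\rho$-helpful and does not depend on $Q$, so Proposition~\ref{prop:convergence} gives b). The converse is Proposition~\ref{prop:necessary}, applied to each $R$.
\end{proof}

As in~\cite{fjr}, the meaning of ``close'' in a) depends on the gap of the updates. This cannot be avoided. If $Pr \neq R$, there are values $o$ and $y$ with $Pr[o]/R[o] < Pr[y]/R[y]$. The posterior $(1-\epsilon) Pr + \epsilon \one_{\{o\}}$ is self-predicting for $o$, but by~\eqref{eq:payoff} it makes $y$ a better report than $o$ when $\epsilon > 0$ is small.

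\begin{example}
Let $X = \{x, y, z\}$ and $Pr = R = (1/2, 1/3, 1/6)$. With $C = 1$ and $f = 0$, matches on the three values pay $2$, $3$ and $6$. Conditioning the prior on $\{x, y\}$ gives $(3/5, 2/5, 0)$, and under this belief both $x$ and $y$ earn $6/5$.

Now give partial credit by setting $\tau(x, y, R) = 1$, and keep the mechanism arbitrage-free by setting $\tau(x, z, R) = -2$. Under the same belief, $x$ now earns $8/5$, so the indifference is lost. Truthfulness fails nearby: the posterior $(0.54, 0.45, 0.01)$ is self-predicting for $y$, yet it gives $1.51$ for reporting $x$ and only $1.35$ for reporting $y$.
\end{example}

\section{Conclusions}

For agents with a common prior and self-predicting updates, each part of the characterization of the Peer Truth Serum comes down to one formula:
\begin{itemize}
\item the indifference identity~\eqref{eq:indifference} forces the form of the payments;
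\item the expected payment~\eqref{eq:payoff} gives the helpful equilibrium;
\item the one-step inequality~\eqref{eq:step} gives convergence under informed priors.
\end{itemize}
As in the original theorem, accuracy is a statement about the existence of a good equilibrium. Unanimously reporting an over-represented value is also a strict equilibrium, and we do not address how agents choose between equilibria.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:convergence}}
\label{sec:proof-convergence}

\begin{proof}
Fix $x \in X$, and let $e_t = \max(0, H^t[x] - n_t Q[x])$ be its excess. In round $t+1$, let $a$ agents report $x$ and let $b$ agents observe it. Put $u = a - M Q[x]$. Then $|u| \leq M$ and $e_{t+1} \leq \max(0, e_t + u) \leq |e_t + u|$.

If $a > b$, some agent reports $x$ falsely. By helpfulness, $R^t[x] < Pr[x]$ and $R^t$ is not $\rho$-close to $Pr$. The prior is then informed, which forces $R^t[x] \leq Q[x]$, that is, $e_t = 0$. So we always have $e_t a \leq e_t b$, and
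\begin{equation}
e_{t+1}^2 \leq (e_t + u)^2 \leq e_t^2 + 2 e_t \left( b - M Q[x] \right) + M^2.
\label{eq:step}
\end{equation}
The middle term has mean zero, because $b$ has mean $M Q[x]$ and is independent of $e_t$. Since $e_0 \leq n_0$, we obtain $(\E\, e_t)^2 \leq \E\, e_t^2 \leq n_0^2 + M^2 t$.

The entries of $R^t - Q$ sum to zero, so $\lVert R^t - Q \rVert_1$ is twice the sum of their positive parts, and the positive part at $x$ is $e_t/n_t$. Summing over $x$ gives~\eqref{eq:rate}. Markov's inequality then gives convergence in probability.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:necessary}}
\label{sec:proof-necessary}

\begin{proof}
We omit the argument $R$ of $\tau$. Let $x \neq y$, and let $w : X \rightarrow (0, \infty)$ have its unique maximum at $x$. The posterior proportional to $w[z] R[z]$ is self-predicting for the observation $x$, so truthfulness gives
\begin{equation}
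\sum_{z \in X} w[z] R[z] \left( \tau(x, z) - \tau(y, z) \right) > 0.
\label{eq:strict}
\end{equation}
For a set $S \supseteq \{x, y\}$, take $w = \one_S + \epsilon (\one_X + \one_{\{x\}})$ and let $\epsilon \downarrow 0$. This shows that the sum below is nonnegative. Exchanging $x$ and $y$ shows that it is nonpositive. Hence
\begin{equation}
\sum_{z \in S} R[z] \left( \tau(x, z) - \tau(y, z) \right) = 0 \quad \mbox{whenever } x, y \in S.
\label{eq:indifference}
\end{equation}

For any $z \notin \{x, y\}$, subtracting the case $S = \{x, y\}$ from the case $S = \{x, y, z\}$ leaves $\tau(x, z) = \tau(y, z)$. Thus, for each $z$, all reports $r \neq z$ receive the same payment $\tau(r, z) = f(z)$. (For $N = 2$ there is only one such report.) The case $S = \{x, y\}$ now reads
\[
R[x] \left( \tau(x, x) - f(x) \right) = R[y] \left( \tau(y, y) - f(y) \right).
\]
As $x$ and $y$ were arbitrary, both sides equal a constant $C$, which gives~\eqref{eq:pts}. Finally, \eqref{eq:strict} becomes $C (w[x] - w[y]) > 0$, so $C > 0$.
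\end{proof}

\end{document}
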